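# Minimax estimation of the diffusion coefficient through endogenous samplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the time dependent coefficient $\sigma^2$ of a diffusion on $[0,1]$ in $L^p$ loss over a ball of $B^s_{p,\lambda}$, with $1\le p<\infty$ and $s>1/p$, under a moment condition on the drift. There are at most $m$ observation times, which may be stopping times of the path. Their gaps obey the single constraint $\sum_i\Delta_i^q\le Km^{1-q}$, where $q>1$ and $K>1$. We find, up to constants, the minimax risk under the least favourable such scheme, both for deterministic times and for stopping times. The two rates agree if and only if $q\ge2$. For $q<2$, dependence on the path costs a power of $m$, even when the sampling rule is known and only deletes points from the uniform grid. The classical rate holds for all the stopping schemes if and only if $q\ge\max(2,1+p/2)$. The estimator for stopping times uses the Besov ball, but not $q$, $m$ or the sampling rule.

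*Keywords:* Minimax estimation; Diffusion processes; Endogenous sampling; Stopping times; Skorokhod embedding; Besov spaces

## 1. Introduction

### 1.1. Estimating the diffusion coefficient from irregular data

We wish to recover $f=\sigma^2$ from finitely many values of

$$dX_t=b_t\,dt+\sigma(t)\,dW_t,\qquad X_0=x,\quad 0\le t\le1. \tag{1.1}$$

Genon-Catalot, Laredo and Picard (1992) did so by projecting the squared increments on a wavelet basis. Hoffmann (1997) obtained the minimax rate $m^{-s/(1+2s)}$ in $L^p$ over balls of $B^s_{p,\lambda}$, $s>1$, for $m$ deterministic times satisfying one of three regularity conditions. The first of these, B1, asks that the gaps satisfy

$$\sum_i\Delta_i^q\le Km^{1-q} \tag{1.2}$$

for every $q>1$, with $K$ depending on $q$. In regression, the effect of a sparse design on the rate was studied by Gaïffas (2009) and Antoniadis, Pensky and Sapatinas (2014).

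Random times were considered in parametric models by Jacod (1993) and Genon-Catalot and Jacod (1994). Chorowski and Trabs (2016) treat a nonparametric model with times independent of the path. In finance the times often depend on the path, and are then called *endogenous*. Fukasawa (2010) and Li et al. (2014) proved central limit theorems for realized volatility at such times. Under their conditions, endogeneity changes the limit law but leaves the rate unchanged.

Here we impose (1.2) for one exponent $q$ only, and we allow all stopping times. For the Besov balls above, with $s>1/p$, the minimax $L^p$ error under the least favourable scheme has order $m^{-r}$. With $q'=q/(q-1)$, the exponent is as follows.

| Times | $\theta$ | $r$ if $p\le\theta$ | $r$ if $p>\theta$ |
|---|---|---|---|
| deterministic, or stopping with $q\ge2$ | $2q-2$ | $\dfrac{s}{2s+1}$ | $\dfrac{s}{2s-2/p+q'}$ |
| stopping with $1<q<2$ | $q$ | $\dfrac{s}{q's+1}$ | $\dfrac{s}{q'(s+1-1/p)}$ |

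For example, with $p=1$ and $q=3/2$ the exponent is $s/(2s+1)$ for deterministic times and $s/(3s+1)$ for stopping times.

### 1.2. Guidelines

- The main step is the lower bound in the second row, which to our knowledge is new. We construct a stopping rule under which a slightly raised volatility produces exactly the same observations as a constant one, outside an event of small probability. The construction is an explicit space-time embedding in the spirit of Rost (1971); see also Obłój (2004). The exponent $1/q'$ is familiar from the estimation of a mean with $q$ moments (Devroye et al., 2016). In our model the driving noise is Gaussian, and the loss is created by the sampling.
- The upper bound comes from an inequality valid for every stopping scheme. It bounds the risk by an observable functional of the gaps. The estimator combines the projections of Genon-Catalot et al. (1992) with a selection rule in the manner of Lepski (1990). The deterministic case, which serves as a benchmark, uses standard local polynomial arguments.

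### 1.3. Contents

The assumptions are collected in Section 2. Section 3 states the lower bounds, the upper bounds and the resulting rates, with an extension to $B^s_{\pi,\lambda}$ for $\pi\ne p$. Section 4 contains the proofs. Three lemmas are proved in the appendix.

## 2. Statistical model

### 2.1. Basic assumptions

Fix $1\le p<\infty$, $1\le\pi,\lambda\le\infty$, $s>1/\pi$ and $M,L>0$. The main case is $\pi=p$. Put $d=\lfloor s\rfloor+1$. The Besov norm is $\|f\|_\pi$ plus the $L^\lambda((0,1),dt/t)$ norm of $t^{-s}\omega_d(f,t)_\pi$, where $\omega_d$ is the modulus of smoothness of order $d$.

**A0.** $X$ satisfies (1.1), where $W$ is a Brownian motion for the underlying filtration and $b$ is progressively measurable.

**A1.** $f=\sigma^2$ is deterministic, continuous and positive, and $\|f\|_{B^s_{\pi,\lambda}}\le M$.

**A2.** $B=\int_0^1b_t^2\,dt$ satisfies $EB^{4p}\le L$.

Since $f$ is bounded, the exponential moment assumed by Hoffmann (1997) implies A2. The constants $c,C>0$ depend only on the fixed parameters, including $q$ and $K$ where these occur. They never depend on $m$ or on the scheme.

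Let $\mathcal I_j$ be the partition of $[0,1)$ into half-open intervals of length $H=2^{-j}$. Let $\Pi_j$ be the space of functions that are polynomials of degree $<d$ on each $I\in\mathcal I_j$, and let $P_j$ be the $L^2$ projection on $\Pi_j$. We use the following standard facts (DeVore and Lorentz, 1993). Under A1,

$$\|f\|_\infty\le C,\qquad \|f-P_jf\|_\pi\le C2^{-js}. \tag{2.1}$$

For $g\in\Pi_j$ and $1\le t,u\le\infty$,

$$\|g\|_u\le C2^{j(1/t-1/u)_+}\|g\|_t. \tag{2.2}$$

### 2.2. Sampling schemes

A *scheme* $\tau$ is a sequence of stopping times $0=\tau_0<\dots<\tau_N=1$, where $N$ is finite and may be random. We put $\tau_i=1$ for $i>N$. The data are $(\tau_i,X_{\tau_i})_{i\le N}$. Write

$$\Delta_i=\tau_i-\tau_{i-1},\qquad \Delta_iX=X_{\tau_i}-X_{\tau_{i-1}},\qquad V_q=\sum_i\Delta_i^q.$$

Fix $q>1$ and $K>1$. We consider two classes.

- $\mathcal S_m$ consists of the schemes made of stopping times of the canonical filtration of $C[0,1]$ such that $N\le m$ and $V_q\le Km^{1-q}$ on every path.
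- $\mathcal D_m$ consists of the deterministic members of $\mathcal S_m$.

A member of $\mathcal S_m$ is thus a fixed rule applied to the path of $X$. Its minimax risk is

$$\mathcal R(\tau)=\inf_{\hat f}\ \sup\ E\|\hat f-f\|_p^p,$$

where the supremum is over all models satisfying A0–A2. The estimator may use the rule $\tau$.

For $\theta>0$ put

$$s_1=s,\quad \kappa_1=\theta s+q-1,\qquad s_2=s-\frac1\pi+\frac1p,\quad \kappa_2=\theta\Big(s-\frac1\pi\Big)+q,$$

$$r(\theta)=(q-1)\min\Big(\frac{s_1}{\kappa_1},\frac{s_2}{\kappa_2}\Big).$$

When $\pi=p$, this reads

$$r(\theta)=\frac{(q-1)s}{\kappa},\qquad \kappa=\kappa(\theta)=\theta s+q-\min(1,\theta/p)>q. \tag{2.3}$$

The two relevant values of $\theta$ are

$$\theta_D=2q-2,\qquad \theta_S=\max(q,2q-2).$$

## 3. Main results

### 3.1. Lower bounds

**Proposition 1.** *For all large $m$ there are schemes $\tau^D\in\mathcal D_m$ and $\tau^S\in\mathcal S_m$, with values in $\{0,1/m,\dots,1\}$, such that*

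$$\mathcal R(\tau^D)\ge cm^{-p\,r(\theta_D)},\qquad \mathcal R(\tau^S)\ge cm^{-p\,r(\theta_S)}.$$

*Both bounds already hold in the submodel $b=0$.*

The least favourable schemes are therefore patterns of missing data on the uniform grid.

### 3.2. Upper bounds

*Stopping times.* For $I\in\mathcal I_j$, let $\psi_{I,0},\dots,\psi_{I,d-1}$ be the Legendre polynomials of $I$, extended by zero and normalized by $\int\psi_{I,l}^2=H$. Define

$$\tilde f_j=\sum_{I\in\mathcal I_j}\sum_{l<d}\Big(\frac1H\sum_i\psi_{I,l}(\tau_{i-1})(\Delta_iX)^2\Big)\psi_{I,l},\qquad \tilde f_{-1}=0.$$

Suppose that $\pi=p$. Using (2.1), choose $A$ such that $\|f\|_p\le A$ and $\|f-P_jf\|_p\le R_j:=A2^{-js}$ for all $f$ in the ball and all $j\ge0$. Set

$$\hat\jmath=\inf\{j\ge0:\|\tilde f_j-\tilde f_{j-1}\|_p>4R_{j-1}\},\qquad \hat f=\tilde f_{\hat\jmath-1}.$$

If $\hat\jmath=\infty$, the sequence $\tilde f_j$ converges in $L^p$ and $\hat f$ is its limit.

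We write $i\in I$ when $\tau_{i-1}\in I$. The quality of the scheme is measured by

$$S_I=\sum_{i\in I}\Delta_i^2,\qquad \nu_j=\Big(H^{1-p}\sum_{I\in\mathcal I_j}S_I^{p/2}\Big)^{1/p},\qquad \rho=\inf_{j\ge0}\,(2^{-js}+\nu_j).$$

**Proposition 2.** *Let $\pi=p$. For every scheme of stopping times of the underlying filtration,*

$$E\|\hat f-f\|_p^p\le C(E\rho^{2p})^{1/2}.$$

*If $B\le L$ almost surely, the right side may be replaced by $CE\rho^p$. Moreover, for each $q>1$ we have, on every path,*

$$\rho\le CV_q^{\,s/\kappa(\theta_S)}. \tag{3.1}$$

*Deterministic times.* Cut each $I\in\mathcal I_j$ into $2d$ equal closed pieces, and let $J_1,\dots,J_d$ be those of odd rank. Let $N_J$ be the number of intervals $[\tau_{i-1},\tau_i]$ contained in $J$, and put $N_I=\min_lN_{J_l}$. When $N_J\ge1$, set

$$\bar y_J=\frac1{N_J}\sum\frac{(\Delta_iX)^2}{\Delta_i},\qquad \mu_J(g)=\frac1{N_J}\sum\frac1{\Delta_i}\int_{\tau_{i-1}}^{\tau_i}g,$$

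where the sums run over those intervals. Let $\bar f_j\in\Pi_j$ solve $\mu_J(\bar f_j)=\bar y_J$ for all the retained pieces $J$.

**Proposition 3.** *Let $\pi=p$ and let the scheme be deterministic. If $N_I\ge1$ for all $I\in\mathcal I_j$, then $\bar f_j$ is well defined and*

$$E\|\bar f_j-f\|_p^p\le C\Big(H^{sp}+\sum_{I\in\mathcal I_j}HN_I^{-p/2}\Big). \tag{3.2}$$

*For large $m$ and a suitable $j$, this is at most $Cm^{-p\,r(\theta_D)}$ for every scheme in $\mathcal D_m$.*

### 3.3. Minimax rates

Propositions 1–3 together give our main result.

**Theorem.** *Assume A0–A2 with $\pi=p\in[1,\infty)$ and $s>1/p$. Let $q>1$ and $K>1$. As $m\to\infty$,*

$$\sup_{\tau\in\mathcal D_m}\mathcal R(\tau)\asymp m^{-p\,r(2q-2)},\qquad \sup_{\tau\in\mathcal S_m}\mathcal R(\tau)\asymp m^{-p\,r(\max(q,\,2q-2))}.$$

*The second rate is attained on all of $\mathcal S_m$ by $\hat f$, which depends neither on $q$, $K$, $m$ nor on the sampling rule.*

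Since $s>1/p$, the function $\kappa(\theta)$ is strictly increasing. Hence the two rates coincide exactly when $q\ge2$. The classical exponent $s/(1+2s)$ holds throughout $\mathcal D_m$ if and only if $q\ge1+p/2$. It holds throughout $\mathcal S_m$ if and only if $q\ge\max(2,1+p/2)$.

For other Besov indices we have the following extension, which leaves a logarithmic gap in one critical case. Its estimator uses $q$, $K$ and $m$.

**Proposition 4.** *Let $s>1$, $1\le\pi\le\infty$ and $\theta=\theta_S$. If $s_1/\kappa_1\ne s_2/\kappa_2$, then*

$$\sup_{\tau\in\mathcal S_m}\mathcal R(\tau)\asymp m^{-p\,r(\theta_S)}.$$

*In the case of equality, the lower bound remains valid and the upper bound holds with an extra factor $(\log m)^p$.*

**Remark 1.** The Theorem contains case B1 of Hoffmann (1997). His two other cases follow from (3.2). Take $s>1$ and $H\asymp m^{-1/(1+2s)}$.

- Under B3, all but $O(H^{-s})$ of the points $i/m$ are matched with distinct observation times at distance $O(H^s)$.
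- B2 is used there in the form $(\sum_i|\tau_i-i/m|^u)^{1/u}=O((mH)^{1/u-1/2})$ for some $u>1$. By Markov's inequality, $|\tau_i-i/m|\le H^{(1+s)/2}$ for all but $o(mH)$ indices.

In both cases $N_I\ge cmH$, and (3.2) gives the classical rate.

**Remark 2.** Let $\pi=p$ and $B\le L$. Suppose that (1.2) is only required in mean, and that the scheme may use an independent coin tossed at time $0$. The worst minimax risk then has order $m^{-\min(p\,r(\theta_S),\,q-1)}$.

The upper bound follows from Proposition 2, Jensen's inequality and $V_q\le1$. The first lower bound is Proposition 1. For the second, observe only $X_1$ with probability $(K-1)m^{1-q}$, and the whole grid otherwise. On the first event, a test between two fixed constant volatilities errs with probability bounded away from zero.

## 4. Proofs

### 4.1. Proof of Proposition 1

Take $b=0$. We prove the bound with $\theta=2q-2$ for a deterministic scheme. When $q<2$, we prove it with $\theta=q$ for a stopping scheme. Since $\mathcal D_m\subset\mathcal S_m$, this suffices.

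• *The hypercube.* Put $v=m^{1-q}$, and let $\iota\in\{1,2\}$ minimize $s_\iota/\kappa_\iota$. Set

$$n=\lceil mv^{1/\kappa_\iota}\rceil,\qquad H=n/m.$$

In this subsection $H$ need not be dyadic. Since $\kappa_\iota>q-1$, we have $H\asymp v^{1/\kappa_\iota}$. Take $k=\lfloor1/H\rfloor$ if $\iota=1$, and $k=1$ if $\iota=2$. For a small constant $\varepsilon>0$ put

$$a=\varepsilon H^s(kH)^{-1/\pi}.$$

In both cases,

$$ka^\theta H^q\le C\varepsilon^\theta v,\qquad a(kH)^{1/p}\ge c\,\varepsilon\,m^{-r(\theta)}. \tag{4.1}$$

Also $a\le\varepsilon H^{s-1/\pi}$, so that for large $m$

$$a(1+\log n)\le1/8. \tag{4.2}$$

Let $\varphi$ be a nonzero smooth function supported in $(0,1)$, with $0\le\varphi\le1$. With $c_0=M/2$, define

$$f_\omega(t)=c_0\Big(1+a\sum_{l=1}^k\omega_l\,\varphi(t/H-l+1)\Big),\qquad \omega\in\{0,1\}^k.$$

The modulus $\omega_d(f_\omega,t)_\pi$ is at most $Ca(kH)^{1/\pi}\min(1,(t/H)^d)$. Thus $f_\omega-c_0$ has Besov norm at most $C\varepsilon$, and A1 holds for small $\varepsilon$.

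• *Reduction to one window.* Our schemes contain the endpoints of the windows $[(l-1)H,lH]$, $l\le k$, and all grid points after $kH$. Inside a window, the rule uses only the increments of $X$ in that window. The gaps and increments observed in different windows are therefore independent, and the law of those in window $l$ depends only on $\omega_l$.

If a window is divided into gaps of $u_1,u_2,\dots$ grid steps, call $\sum_{u_i\ge2}u_i^q$ its *cost*. We shall ensure two properties:

(i) the cost is at most $Ca^\theta n^q$ on every path;

(ii) the two possible laws $Q_0,Q_1$ of the data in the window satisfy $\int d(Q_0\wedge Q_1)\ge1/2$.

By (i) and (4.1),

$$V_q\le m^{1-q}+Cka^\theta H^q\le Km^{1-q}$$

for small $\varepsilon$, so the scheme is admissible.

For any estimator, the losses on window $l$ against $\omega_l=0$ and $\omega_l=1$ add up to at least $2^{1-p}(c_0a)^pH\|\varphi\|_p^p$. Average over $\omega$, condition on the other windows and use (ii). This is Assouad's argument, and it gives

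$$\mathcal R(\tau)\ge c\,ka^pH\ge cm^{-p\,r(\theta)}.$$

It remains to obtain (i) and (ii).

• *Deterministic times.* Keep every $D$-th grid point of the window and its right endpoint, where $D=\lceil a^2n\rceil$. If $D=1$, the cost is zero. Otherwise $D\le2a^2n$, and the cost is at most $nD^{q-1}\le Ca^{2q-2}n^q$.

There are at most $2a^{-2}$ gaps. Each gives an independent Gaussian increment whose variances under $Q_1$ and $Q_0$ have a ratio in $[1,1+a]$. Each contributes at most $a^2/4$ to the Kullback divergence, so the total is at most $1/2$. Pinsker's inequality gives (ii).

• *Hiding a change of variance.* Now let $1<q<2$. Denote by $\gamma_w$ the $N(0,w)$ density, and put

$$g_1=1-a,\qquad g_u=\frac a{u(u-1)}\quad(u\ge2).$$

Thus $g_1+\dots+g_u=1-a/u$.

**Lemma 1.** *Let $0<a<1$, and let $\ell\ge1$ be an integer with $a\log\ell\le1$. There is a Borel rule which, from a sequence $(w_i,\xi_i,U_i)_{i\le\ell}$ in $[1,1+a]\times\mathbb R\times[0,1]$, produces $D\in\{1,\dots,\ell,\infty\}$ with the following properties.*

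*The event $\{D=u\}$ depends only on the terms with $i\le u$. If the $w_i$ are deterministic, $\xi_i\sim N(0,w_i)$, the $U_i$ are uniform and all these variables are independent, then*

$$P(D=u,\ \xi_1+\dots+\xi_u\in dx)=g_u\gamma_u(x)\,dx,\qquad 1\le u\le\ell. \tag{4.3}$$

*In particular $P(D=\infty)=a/\ell$.*

The right side of (4.3) does not involve the variances $w_i$.

• *Reading the inputs from the path.* On the $i$-th grid interval, let $x',x''$ be the increments of $X$ over the two halves. Let $v',v''$ be the corresponding quadratic variations, defined on every path as lower limits along dyadic subdivisions. Put

$$\xi_i=\sqrt{m/c_0}\,(x'+x''),\qquad U_i=\Phi\Big(\frac{v''x'-v'x''}{\sqrt{v'v''(v'+v'')}}\Big),$$

where $\Phi$ is the normal distribution function and $U_i=0$ if the expression is undefined. Let $w_i$ be $m(v'+v'')/c_0$, clipped to $[1,1+a]$.

These are functions of the increments of the path on that interval, and they do not involve $\omega$. Under $f_\omega$, the quadratic variations are almost surely the integrals of $f_\omega$, and the clipping has no effect. The Gaussian variables $v''x'-v'x''$ and $x'+x''$ are uncorrelated. Hence the distributional assumptions of Lemma 1 hold.

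• *The stopping scheme.* Put

$$T=\lceil8an\rceil,\qquad \Gamma=\frac{T^q}{q-1}.$$

Start at the left endpoint of the window. When $R\ge1$ grid steps remain, apply Lemma 1 to the next steps with $\ell=\min(R,T)$; this is allowed by (4.2). We call this a *run*.

If $D\le\ell$, observe $X$ after $D$ steps and start a new run there. Otherwise observe $X$ after $\ell$ steps and declare a *failure*. After a failure, or as soon as the accumulated cost exceeds $\Gamma$, make no more runs and observe every remaining grid point of the window. All these times are stopping times of the canonical filtration.

If $T=1$, the cost is zero. Otherwise $T\le16an$, and the cost is at most $\Gamma+T^q\le C(an)^q$. This is (i) with $\theta=q$.

Let $\mathcal E$ be the event that no run in the window fails and that the cost does not exceed $\Gamma$. Each grid point starts at most one run, and the subsequent inputs are independent of the past. By Lemma 1, (4.2) and the choice of $T$, the probability of a failure is at most

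$$\sum_{R=1}^n\frac a{\min(R,T)}\le a(1+\log n)+\frac{an}T\le\frac14.$$

The expected total cost of the successful runs is at most

$$n\sum_{u=2}^Tu^qg_u\le2an\sum_{u=2}^Tu^{q-2}\le\frac{2anT^{q-1}}{q-1}\le\frac\Gamma4.$$

Markov's inequality now gives $P(\mathcal E)\ge1/2$.

Finally, let $n=u_1+\dots+u_h$, with all $u_i\le T$ and with cost at most $\Gamma$. Apply (4.3) successively. The probability that $\mathcal E$ occurs, that the gaps are $u_1,\dots,u_h$ and that the normalized increments lie in $dx_1\cdots dx_h$ equals

$$\prod_{i=1}^hg_{u_i}\gamma_{u_i}(x_i)\,dx_i.$$

This is the same for $\omega_l=0$ and $\omega_l=1$. So $Q_0$ and $Q_1$ dominate a common measure of mass $P(\mathcal E)\ge1/2$. This proves (ii), and Proposition 1 follows. ∎

### 4.2. Proof of Proposition 2

Put $Y_t=\int_0^t\sigma\,dW$ and $Y_i^*=\sup_{\tau_{i-1}\le t\le\tau_i}|Y_t-Y_{\tau_{i-1}}|$. For $I\in\mathcal I_j$ define

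$$G_I=S_I+\sum_{i\in I}(Y_i^*)^4,\qquad Z_{I,l}=2\sum_{i\in I}\psi_{I,l}(\tau_{i-1})\int_{\tau_{i-1}}^{\tau_i}(Y_t-Y_{\tau_{i-1}})\,dY_t,$$

$$\Xi_j=\Big(H^{1-p}\sum_{I\in\mathcal I_j}\Big(G_I^{1/2}+\sum_{l<d}|Z_{I,l}|\Big)^p\Big)^{1/p}.$$

Note that $\Xi_j\ge\nu_j$. The next two lemmas hold for every exponent $p\in[1,\infty)$. They use only A0 and the bound on $\|f\|_\infty$.

**Lemma 2.** *On the event $\{\max_i\Delta_i\le H\}$,*

$$\|\tilde f_j-P_jf\|_p\le C(1+B)\,\Xi_j.$$

**Lemma 3.** *For $n\ge p$ and $0<R\le\infty$,*

$$E(\Xi_j\wedge R)^n\le C_nE(\nu_j\wedge R)^n.$$

• *The selection rule.* Let $j_0$ be the first $j\ge0$ with $\|\tilde f_j-P_jf\|_p>R_j$. For $-1\le j<j_0$ we have $\|\tilde f_j-f\|_p\le2R_j$. Hence $\hat\jmath\ge j_0$. If $j_0=\infty$, then $\hat f=f$. Otherwise

$$\|\hat f-f\|_p\le2R_{j_0-1}+\sum_{j\ge j_0}4R_{j-1}\le C2^{-j_0s}.$$

Consider the level $j=j_0$. If all gaps are at most $H$, Lemma 2 gives $\Xi_j\ge cH^s/(1+B)$. If some gap exceeds $H$, then $\Xi_j\ge\nu_j\ge H^{1/p}\ge H^s$. In both cases $\Xi_j\wedge H^s\ge cH^s/(1+B)$. Therefore

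$$\|\hat f-f\|_p\le C(1+B)^2\Lambda,\qquad \Lambda=\sup_{j\ge0}2^{js}(\Xi_j\wedge2^{-js})^2. \tag{4.4}$$

• *Moments of $\Lambda$.* If $I',I''$ are the halves of $I$, then

$$S_I^{p/2}\le(S_{I'}^{1/2}+S_{I''}^{1/2})^p\le2^{p-1}(S_{I'}^{p/2}+S_{I''}^{p/2}).$$

So $\nu_j$ is nondecreasing in $j$. Since $2^{-js}$ decreases, $\nu_j\wedge2^{-js}\le\rho$ for every $j$. For $k\ge p$, Lemma 3 yields

$$E\Lambda^k\le C\sum_j2^{jsk}E(\nu_j\wedge2^{-js})^{2k}\le CE\sum_j\min(2^{-jsk},2^{jsk}\rho^{2k})\le CE\rho^k.$$

The first assertion follows from (4.4), A2 and the Cauchy–Schwarz inequality, with $k=2p$. When $B\le L$, take $k=p$.

• *Proof of (3.1).* Let $\theta=\theta_S$ and $V_I=\sum_{i\in I}\Delta_i^q$. Suppose that all gaps are at most $H$, so that $\sum_{i\in I}\Delta_i\le2H$.

If $q\le2$, then $S_I^{1/2}\le V_I^{1/q}$. If $q>2$, Hölder's inequality gives $S_I\le(2H)^{(q-2)/(q-1)}V_I^{1/(q-1)}$. In both cases

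$$S_I^{1/2}/H\le C(V_I/H^q)^{1/\theta}.$$

For any $\theta>0$, the sum $\sum_IHV_I^{p/\theta}$ is at most $HV_q^{p/\theta}$ if $p\ge\theta$. It is at most $(HV_q)^{p/\theta}$ if $p\le\theta$, by Jensen's inequality. Thus

$$\Big(\sum_IH\,(V_I/H^q)^{p/\theta}\Big)^{1/p}\le\big(V_qH^{-q+\min(1,\theta/p)}\big)^{1/\theta}. \tag{4.5}$$

The right side bounds $\nu_j$ up to a constant, and it equals $H^s(V_q/H^\kappa)^{1/\theta}$.

Since $0<V_q\le1$, we can choose $j\ge0$ with $V_q^{1/\kappa}\le H<2V_q^{1/\kappa}$. Every gap is then at most $V_q^{1/q}\le H$, because $\kappa>q$. Hence $\rho\le H^s+\nu_j\le CV_q^{s/\kappa}$. ∎

### 4.3. Proof of Proposition 3

• *Stability.* Let $Q$ be a polynomial of degree $<d$ on $I$. By the mean value theorem, $\mu_{J_l}(Q)=Q(x_l)$ for some $x_l\in J_l$. These $d$ points are at least $H/(2d)$ apart. Lagrange's formula gives

$$\sup_I|Q|\le C\max_l|\mu_{J_l}(Q)|.$$

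So $\bar f_j$ exists and is unique. Taking $Q=\bar f_j-P_jf$, we obtain

$$\sup_I|\bar f_j-f|\le C\sup_I|f-P_jf|+C\max_l|\bar y_{J_l}-\mu_{J_l}(f)|.$$

• *Bias.* For $g\in\Pi_h$ with $h\ge j$, the equivalence of norms on polynomials gives

$$\Big(\sum_{I\in\mathcal I_j}H\sup_I|g|^p\Big)^{1/p}\le C2^{(h-j)/p}\|g\|_p.$$

Apply this to $g=P_hf-P_{h-1}f$ and sum over $h>j$. By (2.1) and $s>1/p$,

$$\sum_IH\sup_I|f-P_jf|^p\le CH^{sp}.$$

• *Stochastic term.* Write $\Delta_i^{-1/2}\Delta_iX=\zeta_i+\beta_i$, where $\beta_i$ comes from the drift. The $\zeta_i$ are independent centred Gaussian variables with variances $\Delta_i^{-1}\int_{\tau_{i-1}}^{\tau_i}f$, and $\sum_i\beta_i^2\le B$. Hence

$$|\bar y_J-\mu_J(f)|\le\frac1{N_J}\Big(\Big|\sum(\zeta_i^2-E\zeta_i^2)\Big|+2B^{1/2}\Big(\sum\zeta_i^2\Big)^{1/2}+B\Big).$$

Rosenthal's inequality (or the variance bound if $p\le2$), the Cauchy–Schwarz inequality and A2 give $E|\bar y_J-\mu_J(f)|^p\le CN_J^{-p/2}$. This proves (3.2).

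• *The class $\mathcal D_m$.* Let $\theta=2q-2$ and $v=Km^{1-q}$, and take $H\asymp v^{1/\kappa}$. The largest gap is at most $v^{1/q}=o(H)$. For large $m$, the intervals contained in a piece $J$ therefore cover at least half of it. Hölder's inequality gives $(H/4d)^q\le N_J^{q-1}V_I$, and so

$$N_I^{-1/2}\le C(V_I/H^q)^{1/\theta}.$$

By (4.5), the right side of (3.2) is at most $CH^{sp}\le Cm^{-p\,r(\theta_D)}$. ∎

### 4.4. Proof of Proposition 4

The lower bound is Proposition 1. For the upper bound, put $v=Km^{1-q}$ and take $m$ large. Let $j_1$ be the largest integer with $2^{-j_1}\ge v^{1/q}$.

Set $f_j=P_jf-P_{j-1}f$, with $P_{-1}=0$. By (2.1), $\|f_j\|_\pi\le A'2^{-js}$ for a known constant $A'$. Let $\hat f_j$ be the point of the convex set $\{g\in\Pi_j:\|g\|_\pi\le A'2^{-js}\}$ nearest to $\tilde f_j-\tilde f_{j-1}$ in $L^\theta$. The estimator is $\sum_{j\le j_1}\hat f_j$.

Let $\delta_j=\hat f_j-f_j$. Then

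$$\|\delta_j\|_\pi\le CH^s,\qquad \|\delta_j\|_\theta\le2\|\tilde f_j-\tilde f_{j-1}-f_j\|_\theta.$$

For $j\le j_1$, all gaps are at most $H$. Apply Lemma 2, Lemma 3 with $R=\infty$, and (4.5), each with the exponent $\theta$ in place of $p$. With A2 and the Cauchy–Schwarz inequality, they give

$$(E\|\delta_j\|_\theta^p)^{1/p}\le C(vH^{1-q})^{1/\theta}.$$

For $0\le x\le1/\theta$, Hölder's inequality gives

$$\|\delta_j\|_t\le\|\delta_j\|_\theta^{\theta x}\|\delta_j\|_\pi^{1-\theta x},\qquad \frac1t=x+\frac{1-\theta x}\pi.$$

Passing from $L^t$ to $L^p$ by (2.2), we obtain

$$(E\|\delta_j\|_p^p)^{1/p}\le Cv^xH^{\min(s_1-\kappa_1x,\ s_2-\kappa_2x)}. \tag{4.6}$$

Let $x_*=\min(s_1/\kappa_1,s_2/\kappa_2)$, which lies in $(0,1/\theta)$. Suppose first that only one index $\iota$ attains this minimum. Near $x_*$, the exponent of $H$ in (4.6) is then $\kappa_\iota(x_*-x)$. The choices $x=x_*\pm\eta$, with $\eta$ small, bound (4.6) by

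$$Cv^{x_*}\min(H^{\kappa_\iota}/v,\ v/H^{\kappa_\iota})^\eta.$$

The sum over $j$ is at most $Cv^{x_*}$. In the case of equality, take $x=x_*$ at each of the $O(\log m)$ levels.

Finally, $\kappa_1,\kappa_2\ge q$ because $s>1$. So (2.1) and (2.2) give

$$\|f-P_{j_1}f\|_p\le Cv^{\min(s_1,s_2)/q}\le Cv^{x_*}.$$

Since $v^{x_*}\asymp m^{-r(\theta_S)}$, the proposition follows. ∎

## Appendix A

### A.1. Proof of Lemma 1

Put $z_u=w_1+\dots+w_u$ and $\eta_u=\xi_1+\dots+\xi_u$. For $1\le t\le\ell$ define

$$h_t=\gamma_{z_t}-\sum_{u<t}g_u\,\gamma_{u+z_t-z_u}.$$

• *We first show that $h_t\ge g_t\gamma_t$.* For $u\le t$, the variance $u+z_t-z_u$ is at least $t$. It differs from $z_t$ by $z_u-u\in[0,au]$. The ratio of a centred Gaussian density to one with larger variance is greatest at the origin. Hence

$$\frac{\gamma_{u+z_t-z_u}(x)}{\gamma_{z_t}(x)}\le\Big(1+\frac{au}t\Big)^{1/2}\le1+\frac{au}{2t}.$$

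Also

$$\sum_{u\le t}ug_u=1-a+a\sum_{u=1}^{t-1}\frac1u\le1+a\log t\le2.$$

It follows that

$$\sum_{u\le t}g_u\frac{\gamma_{u+z_t-z_u}(x)}{\gamma_{z_t}(x)}\le1-\frac at+\frac a{2t}\cdot2=1.$$

The term $u=t$ in this sum is $g_t\gamma_t/\gamma_{z_t}$, which proves the claim.

• *The rule.* Let $D$ be the first $t\le\ell$ such that

$$U_t\,h_t(\eta_t)\le g_t\,\gamma_t(\eta_t),$$

and let $D=\infty$ if there is none. The decision at step $t$ uses only the inputs up to $t$.

Assume that (4.3) holds for all $u<t$. On $\{D=u\}$, the variable $\eta_t$ then has subdensity

$$g_u\,\gamma_u*\gamma_{z_t-z_u}=g_u\,\gamma_{u+z_t-z_u}.$$

Its overall density is $\gamma_{z_t}$, so its subdensity on $\{D\ge t\}$ is $h_t$. The variable $U_t$ is independent of this event and of $\eta_t$, and $0<g_t\gamma_t/h_t\le1$. Thus (4.3) holds for $u=t$, which completes the induction. ∎

### A.2. Proof of Lemma 2

Fix $I$ and $\psi=\psi_{I,l}$. We have $|\psi|\le C$ and, on $I$, $|\psi'|\le C/H$. Put $\alpha_i=\int_{\tau_{i-1}}^{\tau_i}b_t\,dt$. By Itô's formula,

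$$\sum_i\psi(\tau_{i-1})(\Delta_iX)^2-\int\psi f=Z_{I,l}+\sum_{i\in I}\psi(\tau_{i-1})(2\alpha_i\Delta_iY+\alpha_i^2)+\sum_i\int_{\tau_{i-1}}^{\tau_i}(\psi(\tau_{i-1})-\psi(t))f(t)\,dt.$$

Since $\sum_i\alpha_i^2/\Delta_i\le B$, the second term is bounded in absolute value by

$$CB^{1/2}\Big(\sum_{i\in I}\Delta_i(Y_i^*)^2\Big)^{1/2}+CB\max_{i\in I}\Delta_i\le C(1+B)G_I^{1/2}.$$

In the third term, the gaps contained in the closure of $I$ contribute at most $CS_I/H$. This is at most $CS_I^{1/2}$, because $S_I\le2H^2$.

At most two other gaps contribute, each by at most $C\Delta_i$. Since all gaps are at most $H$, they start in $I$ or in its left neighbour $I^-$. The third term is therefore at most $C(S_I^{1/2}+S_{I^-}^{1/2})$, with $S_{I^-}=0$ for the first interval.

Consequently

$$\sup_I|\tilde f_j-P_jf|\le\frac CH\Big((1+B)G_I^{1/2}+S_{I^-}^{1/2}+\sum_l|Z_{I,l}|\Big).$$

Taking the $L^p$ norm proves the lemma. ∎

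### A.3. Proof of Lemma 3

We use two results from Revuz and Yor (1991, Chapter IV, Section 4).

- *Burkholder–Davis–Gundy (BDG).* A continuous local martingale $Z$ starting from $0$ satisfies $E\sup_t|Z_t|^{2r}\le C_rE\langle Z\rangle_\infty^r$ for all $r>0$. Conditional versions follow on multiplying by an indicator that is known when the martingale leaves $0$.
- *Lenglart.* Let $G,S$ be continuous, nondecreasing, adapted processes starting from $0$. If $EG_T\le ES_T$ for every bounded stopping time $T$, then $EG_T^r\le C_rES_T^r$ for $0<r<1$.

• *A comparison of sums.* The following is a form of classical inequalities of Burkholder (1973). Let $k\ge1$ and $y_i,u_i\ge0$, with $(y_i)$ adapted to a filtration $(\mathcal G_i)$. Suppose that

$$E(y_i^r\mid\mathcal G_{i-1})\le CE(u_i^r\mid\mathcal G_{i-1})\quad\text{for }r=1\text{ and }r=k.$$

Then

$$E\Big(\sum y_i\Big)^k\le C'E\Big(\sum u_i\Big)^k. \tag{A.1}$$

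By monotone convergence, it suffices to treat finite sums with a finite right side. The left side is then finite too. Put $\Sigma_i=y_1+\dots+y_i$, $\Sigma=\sum y_i$ and $U=\sum u_i$. We have

$$\Sigma_i^k-\Sigma_{i-1}^k\le C(y_i\Sigma_{i-1}^{k-1}+y_i^k).$$

Taking expectations and summing gives $E\Sigma^k\le CE(U\Sigma^{k-1})+CEU^k$. Young's inequality yields (A.1).

• *One interval.* Define $S_I(t)$, $G_I(t)$ and $Z_{I,l}(t)$ by replacing each interval $[\tau_{i-1},\tau_i]$ with $[\tau_{i-1}\wedge t,\tau_i\wedge t]$. The condition $i\in I$ and the weights $\psi_{I,l}(\tau_{i-1})$ are left unchanged. Define $\nu(t)$ and $\Xi(t)$ accordingly. All these processes are continuous and adapted.

Let $T_I$ be the first sampling time at or after the left endpoint of $I$, and put $\mathcal F_I=\mathcal F_{T_I}$. The processes indexed by $I$ vanish up to $T_I$. They are constant after $T_{I^+}$, where $I^+$ is the next interval; for the last interval, put $T_{I^+}=1$.

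We claim that, for every stopping time $T\le1$ and every $r>0$,

$$E(G_I(T)^r\mid\mathcal F_I)\le C_rE(S_I(T)^r\mid\mathcal F_I). \tag{A.2}$$

Fix $F\in\mathcal F_I$. The event $F\cap\{i\in I\}$ belongs to $\mathcal F_{\tau_{i-1}}$. For $r\ge1$, apply (A.1) with $k=r$, $\mathcal G_i=\mathcal F_{\tau_i}$ and

$$y_i=1_{F\cap\{i\in I\}}\,Y_i^*(T)^4,\qquad u_i=1_{F\cap\{i\in I\}}\,\Delta_i(T)^2.$$

Its hypothesis is BDG, since the bracket of $Y$ over the stopped interval is at most $\|f\|_\infty\Delta_i(T)$. This proves (A.2) for $r\ge1$.

The case $r=1$ holds for all $T$. Lenglart's inequality, applied to $1_FG_I(\cdot)$ and $C1_FS_I(\cdot)$, then gives (A.2) for $r<1$.

Moreover,

$$\langle Z_{I,l}\rangle_T\le C\sum_{i\in I}\Delta_i(T)Y_i^*(T)^2\le CG_I(T).$$

By BDG, (A.2) therefore also holds with $|Z_{I,l}(T)|^{2r}$ in place of $G_I(T)^r$.

• *All intervals.* Order $\mathcal I_j$ from left to right, and apply (A.1) with $k=n/p$ and

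$$y_I=\Big(G_I(T)^{1/2}+\sum_l|Z_{I,l}(T)|\Big)^p,\qquad u_I=S_I(T)^{p/2}.$$

The variable $y_I$ is $\mathcal F_{T_{I^+}}$-measurable, and the required bounds given $\mathcal F_I$ have just been proved. We obtain

$$E\,\Xi(T)^n\le CE\,\nu(T)^n.$$

The choice $T=1$ proves the lemma for $R=\infty$. For finite $R$, take $T=\inf\{t:\nu(t)\ge R\}\wedge1$. Then $\nu(T)=\nu_j\wedge R$, and $T=1$ on $\{\nu_j<R\}$. Hence

$$E(\Xi_j\wedge R)^n\le R^nP(\nu_j\ge R)+E\,\Xi(T)^n\le CE(\nu_j\wedge R)^n.\qquad∎$$

## References

Antoniadis, A., M. Pensky and T. Sapatinas (2014), Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity, *ESAIM Probab. Stat.* **18**, 1–41.

Burkholder, D.L. (1973), Distribution function inequalities for martingales, *Ann. Probab.* **1**, 19–42.

Chorowski, J. and M. Trabs (2016), Spectral estimation for diffusions with random sampling times, *Stochastic Process. Appl.* **126**, 2976–3008.

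DeVore, R.A. and G.G. Lorentz (1993), *Constructive Approximation* (Springer, Berlin).

Devroye, L., M. Lerasle, G. Lugosi and R.I. Oliveira (2016), Sub-Gaussian mean estimators, *Ann. Statist.* **44**, 2695–2725.

Fukasawa, M. (2010), Realized volatility with stochastic sampling, *Stochastic Process. Appl.* **120**, 829–852.

Gaïffas, S. (2009), Uniform estimation of a signal based on inhomogeneous data, *Statist. Sinica* **19**, 427–447.

Genon-Catalot, V. and J. Jacod (1994), Estimation of the diffusion coefficient for diffusion processes: random sampling, *Scand. J. Statist.* **21**, 193–221.

Genon-Catalot, V., C. Laredo and D. Picard (1992), Nonparametric estimation of the diffusion coefficient by wavelets methods, *Scand. J. Statist.* **19**, 317–335.

Hoffmann, M. (1997), Minimax estimation of the diffusion coefficient through irregular samplings, *Statist. Probab. Lett.* **32**, 11–24.

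Jacod, J. (1993), Random sampling in estimation problems for continuous Gaussian processes with independent increments, *Stochastic Process. Appl.* **44**, 181–204.

Lepski, O.V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* **35**, 454–466.

Li, Y., P.A. Mykland, E. Renault, L. Zhang and X. Zheng (2014), Realized volatility when sampling times are possibly endogenous, *Econometric Theory* **30**, 580–605.

Obłój, J. (2004), The Skorokhod embedding problem and its offspring, *Probab. Surv.* **1**, 321–390.

Revuz, D. and M. Yor (1991), *Continuous Martingales and Brownian Motion* (Springer, Berlin).

Rost, H. (1971), The stopping distributions of a Markov process, *Invent. Math.* **14**, 1–16.
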